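\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand\bB{\mathbf B}
\newcommand\bH{\mathbf H}
\newcommand\bff{\mathbf f}
\newcommand\bfy{\mathbf y}
\newcommand\bfe{\mathbf e}
\newcommand\bfv{\mathbf v}
\newcommand\bfz{\mathbf z}
\newcommand\one{\mathbf 1}
\newcommand\bbE{\mathbb E}
\newcommand\IR{\mathbb R}

\title{A Short Proof of the Error Bounds for Monotone Cubic B-Splines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Wang, Fan, Li and Liu, which bounds the error of least squares over cubic B-splines with ordered coefficients. The proof compares the fit with Schoenberg's approximation. Its coefficients are values of the true curve, so they are ordered automatically. Taylor's formula then controls the approximation error, and a projection controls the noise. No isotonic regression, derivative formula for B-splines or eigenvalue bound is needed. The resulting bound holds for every design and every non-decreasing curve with a Lipschitz derivative. With $J$ basis functions, it improves the noiseless rate from $J^{-2}$ to $J^{-4}$ and removes the logarithm from the noisy rate.
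\end{abstract}

\section{Introduction}

Growth curves and dose-response curves are often known in advance to be monotone, and splines offer a convenient way to use this knowledge. \citet{ramsay} put sign constraints on the coefficients of integrated splines. \citet{heshi} worked with quadratic B-splines, whose monotonicity amounts to finitely many linear inequalities. \citet{meyer} pointed out that the cubic case is different: a cubic spline can be monotone and still violate the natural constraints on its coefficients.

\citet{wang} showed that little is lost by imposing these constraints anyway. Their Theorem~1 bounds the error of least squares with ordered B-spline coefficients when the truth is any non-decreasing cubic spline. Their proof, the only one we know, works with the true coefficient vector. It uses explicit formulas for the first two derivatives of the spline to limit the drop between neighboring coefficients. It then repairs the order by isotonic regression, using results of \citet{yang}. To pass between coefficients and fitted values, it needs both extreme eigenvalues of the Gram matrix, the smaller one being bounded through \citet{zhou}.

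Three tools from other work make these steps unnecessary. \citet{schoenberg} approximated a function by taking its values at knot averages, the Greville abscissae, as B-spline coefficients. That this preserves monotonicity and is accurate to second order is classical \citep{marsden,deboor}, and \citet{beutel} gave finer constants than we need. \citet[Proposition~2.1]{bellec} compared least squares over a convex set with an arbitrary point of that set. \citet{hsu} bounded quadratic forms in sub-Gaussian vectors by averaging over an auxiliary Gaussian vector. Comparing a fit with a monotone spline approximant is also familiar from sieve estimation \citep{lu}.

Our contribution is to observe that the simplest cases of these three tools prove the theorem of \citet{wang}, and more. We claim none of the tools as new. Each takes only a few lines in the form we need, so we prove all of them, starting from the recursion that defines B-splines.

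Section~\ref{sec:method} fixes the notation (Section~\ref{sec:pre}) and states the bounds (Section~\ref{sec:bounds}). Section~\ref{sec:discuss} discusses where the simplification comes from. The proof occupies Appendices~\ref{app:basic}--\ref{app:main}. Appendix~\ref{app:remarks} deals with two conventions in the original statement.

\section{Monotone Cubic B-spline}\label{sec:method}

\subsection{Preliminary}\label{sec:pre}

Take knots $0=\xi_0<\xi_1<\cdots<\xi_{K+1}=1$, and put $J=K+4$ and $h=\max_k(\xi_{k+1}-\xi_k)\le1$. As in the proofs of \citet{wang}, we repeat the boundary knots:
\[
\tau_1=\cdots=\tau_4=0,\qquad \tau_{k+4}=\xi_k\quad(1\le k\le K),\qquad \tau_{J+1}=\cdots=\tau_{J+4}=1 .
\]
Let $B_{j,1}$ be the indicator of $[\tau_j,\tau_{j+1})$, and for $m=2,3,4$ let
\begin{equation}\label{eq:rec}
B_{j,m}=\omega_{j,m}B_{j,m-1}+(1-\omega_{j+1,m})B_{j+1,m-1},
\qquad \omega_{j,m}(x)=\frac{x-\tau_j}{\tau_{j+m-1}-\tau_j},
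\end{equation}
where a term with zero denominator is omitted. The cubic B-splines are $B_j=B_{j,4}$, $1\le j\le J$, extended to $x=1$ by continuity.

We observe $y_i=f(x_i)+\varepsilon_i$ at fixed points $x_1,\dots,x_n\in[0,1]$, or $\bfy=\bff+\bfe$ in vector form. With $\bB_{ij}=B_j(x_i)$, the \emph{monotone cubic spline} is $\hat f=\sum_j\hat\gamma_jB_j$, where $\hat\gamma$ is any solution of
\begin{equation}\label{eq:problem}
\min_\gamma\ \|\bfy-\bB\gamma\|_2^2\qquad\text{s.t.}\qquad\gamma_1\le\gamma_2\le\cdots\le\gamma_J .
\end{equation}
Thus $\hat\bff=\bB\hat\gamma$ is the projection of $\bfy$ onto a polyhedral cone. It exists and is unique whatever the rank of $\bB$. An error $\varepsilon_i$ is \emph{sub-Gaussian with parameter $\sigma>0$} if $\bbE\exp(t\varepsilon_i)\le\exp(\sigma^2t^2/2)$ for all $t\in\IR$.

\subsection{Error Bounds}\label{sec:bounds}

Theorem~\ref{thm:main} is Theorem~1 of \citet{wang}, with its dependence on the constant $C$ made explicit.

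\begin{theorem}\label{thm:main}
Let $f=\sum_{j=1}^J\gamma_jB_j$ be non-decreasing on $[0,1]$, and assume the following.
\begin{assumption}[Curvature]\label{ass:1}
$|f''|\le L$ on $[0,1]$.
\end{assumption}
\begin{assumption}[Design]\label{ass:2}
No knot interval contains more than $(1+\eta_1)n/(K+1)$ of the $x_i$.
\end{assumption}
\begin{assumption}[Mesh]\label{ass:3}
$h\le(1+\eta_2)/(K+1)$.
\end{assumption}
\noindent Then the monotone cubic spline satisfies these bounds.
\begin{itemize}
\item No error: when $\bfe=0$,
\[
\frac1n\|\hat\bff-\bff\|_2^2\le\frac{36(1+\eta_1)(1+\eta_2)^2L^2J}{(J-3)^3}=O(J^{-2}).
\]
\item Nonzero error: let the $\varepsilon_i$ be i.i.d.\ sub-Gaussian with parameter $\sigma$, let $J=Cn^{1/3}$ for a constant $C>0$, and let $c_1>0$ satisfy $\lambda_{\min}(\bB^T\bB/n)\ge c_1/J$. For every $M\ge0$, with probability at least $1-2J^{-M^2}$,
\begin{equation}\label{eq:main}
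\begin{split}
\frac1n\|\hat\bff-\bff\|_2^2
&\le\frac{36(1+\eta_1)(1+\eta_2)^2L^2J}{(J-3)^3}
+\kappa\,\frac{32}{c_1}\sigma^2(1+M)^2(1+\eta_1)\frac{\log J}{(J-3)^2}\\
&=O\Big(\frac{\log J}{J^2}\Big),
\end{split}
\end{equation}
where $\kappa=\max\{1,\,C^3/(16\log J)\}$.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:C}
\citet{wang} state \eqref{eq:main} with $\kappa=1$, and their proof takes $C=1$ and $n$ sufficiently large. Since $J\ge4$, our $\kappa$ equals $1$ for every $n$ when $C\le2.8$. For any other fixed $C$, it equals $1$ once $n$ is large. Some such qualification is necessary: with $\kappa=1$, the inequality fails for certain pairs $(C,n)$, as Appendix~\ref{app:C} shows.
\end{remark}

\begin{remark}\label{rem:knots}
The definition of the basis in \citet{wang} also allows arbitrary knots $\tau_1\le\tau_2\le\tau_3\le0$ and $1\le\tau_{J+2}\le\tau_{J+3}\le\tau_{J+4}$, and even $\tau_4<0$ or $\tau_{J+1}>1$. Theorem~\ref{thm:main} holds for all of these choices as well (Appendix~\ref{app:knots}).
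\end{remark}

It is easier to prove a stronger statement, in which $f$ need not be a spline and nothing is assumed about the design or the spacing of the knots.

\begin{theorem}\label{thm:general}
Let $f$ be non-decreasing on $[0,1]$ with an $L$-Lipschitz derivative.
\begin{itemize}
\item No error: when $\bfe=0$,
\[
\frac1n\|\hat\bff-\bff\|_2^2\le4L^2h^4 .
\]
\item Nonzero error: let the $\varepsilon_i$ be independent and sub-Gaussian with parameter $\sigma$. For every $s\ge0$, with probability at least $1-e^{-s}$,
\[
\frac1n\|\hat\bff-\bff\|_2^2\le4L^2h^4+\frac{\sigma^2(2J+4s)}{n}.
\]
\end{itemize}
\end{theorem}

\begin{remark}
Under Assumption~\ref{ass:3} the noiseless error is $O(J^{-4})$. This also covers, and improves, the $O(J^{-2})$ bound for general increasing functions in Theorem~2 of \citet{wang}. It confirms the suggestion in their Remark~2 that the bounds obtained through isotonic regression could be tightened. For fixed $s$, the noisy error is $O(J^{-2})$ when $J=Cn^{1/3}$, and $O(n^{-4/5})$ when $J$ is of order $n^{1/5}$.
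\end{remark}

\section{Discussions}\label{sec:discuss}

Two choices shorten the proof. First, we build a feasible spline from the values of $f$, which are already ordered, so we never ask how far its coefficients are from being ordered. Second, we measure all distances between fitted values in $\IR^n$, so the conditioning of the basis plays no role. The constants $\eta_1$ and $c_1$ appear only when we weaken Theorem~\ref{thm:general} to match the original statement.

Like the original bounds, ours concern the error at the design points. Controlling the error on all of $[0,1]$ would require an assumption on the design. We have also not considered the fit with a roughness penalty.

\appendix

\section{Basic Properties of B-splines}\label{app:basic}

Let $t_j=(\tau_{j+1}+\tau_{j+2}+\tau_{j+3})/3$, so that $0=t_1<\cdots<t_J=1$. The following textbook facts \citep{deboor} say that the $B_j(x)$ are probability weights on the points $t_j$, with mean $x$.

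\begin{proposition}\label{prop:basic}
For $x\in[0,1]$, the value $B_j(x)$ is nonnegative, and it is zero unless $\tau_j\le x\le\tau_{j+4}$. Moreover,
\begin{equation}\label{eq:moments}
\sum_jB_j(x)=1,\qquad\sum_j(t_j-x)B_j(x)=0 .
\end{equation}
\end{proposition}

\begin{proof}
By continuity we may take $x<1$. Induction in \eqref{eq:rec} shows that $B_{j,m}$ is nonnegative and vanishes outside $[\tau_j,\tau_{j+m})$. For any numbers $a_j$, regrouping \eqref{eq:rec} gives
\[
\sum_ja_jB_{j,m}(x)=\sum_j\big[\omega_{j,m}a_j+(1-\omega_{j,m})a_{j-1}\big]B_{j,m-1}(x),
\]
where each sum runs over the B-splines that are nonzero at $x$. With $a_j=1$, this shows that $\sum_jB_{j,m}(x)$ does not depend on $m$, and it equals $1$ for $m=1$. With $a_j=d_{j,m}:=\sum_{r=1}^{m-1}(\tau_{j+r}-x)$, the bracket is
\[
d_{j,m-1}+\omega_{j,m}(\tau_{j+m-1}-x)+(1-\omega_{j,m})(\tau_j-x)=d_{j,m-1}.
\]
So $\sum_jd_{j,m}B_{j,m}(x)$ does not depend on $m$ either. Finally, $d_{j,1}=0$ and $d_{j,4}=3(t_j-x)$.
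\end{proof}

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

\subsection{No error}

\begin{proof}
Let $f^*=\sum_jf(t_j)B_j$ be Schoenberg's approximation, and let $\bff^*$ be its vector of values at the $x_i$. Since $f$ is non-decreasing, the coefficients $f(t_j)$ are feasible for \eqref{eq:problem}.

The point $t_j$ is within $(h+2h+3h)/3=2h$ of both $\tau_j$ and $\tau_{j+4}$, so $|t_j-x|\le2h$ whenever $B_j(x)\ne0$. By \eqref{eq:moments} and Taylor's formula,
\begin{equation}\label{eq:approx}
|f^*(x)-f(x)|=\Big|\sum_j\big[f(t_j)-f(x)-f'(x)(t_j-x)\big]B_j(x)\Big|\le\frac L2(2h)^2=2Lh^2 .
\end{equation}
When $\bfy=\bff$, optimality gives $\|\hat\bff-\bff\|_2^2\le\|\bff^*-\bff\|_2^2\le4nL^2h^4$.
\end{proof}

\subsection{Nonzero error}

The first step follows \citet{bellec}, and the second follows \citet{hsu}.

\begin{proof}
Let $\bH$ be the orthogonal projection onto the column space of $\bB$, and let $\bfv=\hat\bff-\bff^*$, so that $\bH\bfv=\bfv$. The segment from $\hat\bff$ to $\bff^*$ is feasible, so optimality gives $(\bfy-\hat\bff)^T\bfv\ge0$, that is, $(\hat\bff-\bff)^T\bfv\le\bfe^T\bfv=(\bH\bfe)^T\bfv$. Hence
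\begin{equation}\label{eq:oracle}
\|\hat\bff-\bff\|_2^2-\|\bff^*-\bff\|_2^2
=2(\hat\bff-\bff)^T\bfv-\|\bfv\|_2^2
\le2(\bH\bfe)^T\bfv-\|\bfv\|_2^2\le\|\bH\bfe\|_2^2 .
\end{equation}

Let $\bfz$ be a standard Gaussian vector in $\IR^n$, independent of $\bfe$. Integrating the second expression below first over $\bfz$, or first over $\bfe$, gives
\[
\bbE\exp\Big(\frac{\|\bH\bfe\|_2^2}{4\sigma^2}\Big)
=\bbE\exp\Big(\frac{\bfz^T\bH\bfe}{\sqrt2\,\sigma}\Big)
\le\bbE\exp\Big(\frac{\|\bH\bfz\|_2^2}{4}\Big)
=2^{\operatorname{rank}(\bH)/2}\le e^{J/2}.
\]
By Markov's inequality, $\|\bH\bfe\|_2^2\le\sigma^2(2J+4s)$ with probability at least $1-e^{-s}$. Insert this and \eqref{eq:approx} into \eqref{eq:oracle}, and divide by $n$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Apply Theorem~\ref{thm:general} with $s=M^2\log J$. It remains to compare constants. We have $\eta_1\ge0$, because the $K+1$ intervals contain all $n$ points. We have $c_1\le1$, because $\bB\one_J=\one_n$ and so the Rayleigh quotient of $\bB^T\bB/n$ at $\one_J$ is $1/J$. Since $h\le1$ and $K+1=J-3$,
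\begin{equation}\label{eq:compare}
4L^2h^4\le36L^2h^2\le\frac{36(1+\eta_1)(1+\eta_2)^2L^2J}{(J-3)^3}.
\end{equation}
Since $2\log J\le J$ and $1/n=C^3/J^3\le16\kappa(\log J)/J^3$,
\[
\frac{\sigma^2(2J+4M^2\log J)}{n}\le\frac{2\sigma^2(1+M^2)J}{n}\le32\kappa\,\sigma^2(1+M^2)\frac{\log J}{J^2},
\]
which is at most the second term of \eqref{eq:main}.
\end{proof}

\section{Details for Remarks~\ref{rem:C} and~\ref{rem:knots}}\label{app:remarks}

\subsection{The factor $\kappa$ cannot be dropped}\label{app:C}

Take equally spaced knots, and place design points at the relative positions $\frac15,\frac25,\frac35,\frac45$ of each interval. Then $n=4(J-3)$ and $\eta_1=\eta_2=0$. The four B-splines that are nonzero on an interval form a basis of the cubic polynomials there \citep{deboor}, so each interval contributes an invertible $4\times4$ block to $\bB$. By translation and scale invariance, only finitely many different blocks occur as $J$ varies. Hence $\|\bB\gamma\|_2^2\ge c\|\gamma\|_2^2$ for an absolute constant $c>0$, and $c_1=c/4$ is admissible for every $J$.

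Let $\varepsilon_i\sim N(0,\sigma^2)$ and $f(x)=ax=\sum_jat_jB_j(x)$, so that $L=0$. The unconstrained least squares coefficients are $(at_j)_j+(\bB^T\bB)^{-1}\bB^T\bfe$. Choose $a=a(J)>0$ so large that they are ordered with probability at least $1-1/J$. On that event $\hat\bff-\bff=\bH\bfe$, and $\|\bH\bfe\|_2^2/\sigma^2$ has the $\chi^2_J$ distribution. Thus $\frac1n\|\hat\bff-\bff\|_2^2\to\sigma^2/4$ in probability as $J\to\infty$. With $M=1$ and $\kappa$ replaced by $1$, however, the bound in \eqref{eq:main} tends to $0$. That version of the statement is therefore false for large $J$ and $C=J/n^{1/3}$.

\subsection{Other choices of the outer knots}\label{app:knots}

Let $\tau_1\le\cdots\le\tau_4\le0$ and $1\le\tau_{J+1}\le\cdots\le\tau_{J+4}$ be arbitrary. Proposition~\ref{prop:basic} and its proof are unchanged, and the $t_j$ are still increasing, although they may leave $[0,1]$. It suffices to find a feasible $f^*$ with $|f^*-f|\le6Lh$ on $[0,1]$. Appendix~\ref{app:general} then applies with $36L^2h^2$ in place of $4L^2h^4$, which is enough for \eqref{eq:compare}.

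If $h\ge1/6$, take the ordered coefficients $f(0)+f'(0)t_j$. By \eqref{eq:moments} they give the tangent line at $0$, whose error is at most $L/2\le3Lh$.

If $h<1/6$, extend $f$ to $\IR$ by its tangent lines at $0$ and $1$, and again take $f^*=\sum_jf(t_j)B_j$. The extension is non-decreasing, and any two values of its derivative differ by at most $L$. The identity in \eqref{eq:approx} therefore gives
\[
|f^*(x)-f(x)|\le L\sum_j|t_j-x|B_j(x).
\]
For $x\le1/2$, the first three knots to the right of $x$ are at most $x+h$, $x+2h$ and $x+3h<1$. So $t_j-x\le2h$ whenever $B_j(x)\neq0$. For $x\ge1/2$, we have $x-t_j\le2h$ in the same way. By \eqref{eq:moments}, the positive and negative parts of $t_j-x$ have equal weighted means. In both cases the last sum is thus at most $4h$, and $|f^*-f|\le4Lh$. \qed

\end{document}
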